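# A SHORT CONVERGENCE PROOF FOR GENERALIZED ADAPTIVE MOMENT ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive gradient methods combine momentum with learning rates that depend on past gradients, and this interaction makes their convergence proofs long. We give a short, self-contained proof of the main theorem on *generalized adaptive moment estimation* (Game), which bounds the expected squared gradient norm in smooth nonconvex optimization. The idea is to apply the descent inequality twice at the current iterate, once towards the next iterate and once towards the previous one. Momentum then turns into a telescoping difference of function values. The proof uses no auxiliary iterates, never unrolls a moving average, and never compares gradients at two points. It recovers the original bound with all its constants, covers the endpoint $pq=1$ that was left open, and needs only one side of the smoothness assumption. A short proof of the accompanying convex regret bound is also provided.

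## 1 INTRODUCTION

Many variants of stochastic gradient descent give each coordinate its own learning rate. AdaGrad (Duchi et al. (2011)) computes these rates from accumulated squared gradients, while Adam (Kingma & Ba (2015)) uses moving averages and adds momentum. AMSGrad (Reddi et al. (2018)) forces the rates to be nonincreasing, and PAdam (Chen & Gu (2018)) frees their exponent $p$. The paper *Generalized Adaptive Moment Estimation*, cited below as GAME, also frees the order $q$ of the tracked moment. Its main result, Theorem 2, is a nonconvex convergence bound that imposes no relation between the averaging parameters $\beta_1$ and $\beta_2$.

Existing analyses differ chiefly in their treatment of the momentum $m_t$ (see Table 1). Put $\kappa=\beta_1/(1-\beta_1)$. GAME passes to the auxiliary iterates $z_t=x_t+\kappa(x_t-x_{t-1})$ of Yang et al. (2016) and quotes the central estimate of $f(z_{t+1})-f(z_t)$ from Zhou et al. (2018) and Chen et al. (2018). It then controls the error terms by unrolling $m_t$. Défossez et al. (2022) spread the effect of each gradient over later iterations. Guo et al. (2021) track the error $m_t-\nabla f(x_t)$, under conditions that Theorem 2 does not impose.

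The simplest earlier argument we know, and the closest to ours, is that of Alacaoglu et al. (2020) for AMSGrad. It replaces $z_t$ by a summation by parts of the form

$$\sum_{t\le T}\langle a_t,g_t\rangle=\sum_{t\le T}\langle a_t,m_t\rangle+\kappa\sum_{t<T}\langle a_t-a_{t+1},m_t\rangle+\kappa\langle a_T,m_T\rangle .$$

In the nonconvex case $a_t$ is a rescaled gradient. Each of the three terms needs its own estimate, and the middle one must be split further into a change of gradient and a change of learning rate.

Table 1: Comparison of five nonconvex analyses

| Analysis | Treatment of momentum | Smoothness | Extra parameter conditions |
|---|---|---|---|
| GAME | auxiliary iterates, unrolling | Lipschitz gradient | none |
| Défossez et al. | unrolling | Lipschitz gradient | $\beta_1<\beta_2$ |
| Guo et al. | error recursion | Lipschitz gradient | $\beta_1$ near 1, small steps |
| Alacaoglu et al. | summation by parts | Lipschitz gradient | $\beta_1^2<\beta_2$ |
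| This paper | descent inequality, used twice | descent inequality only | none |

We contribute two proofs. Firstly, we prove Theorem 2 of GAME without any of the above devices. The update already expresses the stochastic gradient through $x_t-x_{t+1}$ and $x_t-x_{t-1}$, and *both coefficients are nonnegative*. The descent inequality at $x_t$ therefore treats the two differences alike, and $f(x_{t+1})-\beta_1f(x_t)$ takes the role that $f$ plays without momentum. To our knowledge, this argument has not been given for adaptive methods. Secondly, we prove the convex Theorem 1 of GAME with smaller constants. The nonconvex proof, in Appendices B and C, is independent of the convex one.

Several ingredients are borrowed. Lagging the learning rates by one step and telescoping their changes comes from Zhou et al. (2018) and Chen et al. (2018). The lower bound on $\hat v_t$ in (6), which decouples $\beta_1$ from $\beta_2$, is the observation of GAME. Writing momentum as a difference of iterates goes back to Polyak (1964), and Alacaoglu et al. (2020, Section 3.1) use it for unconstrained regret. For the convex heavy-ball method, Ghadimi et al. (2015) bound $\langle\nabla f(x_t),x_t-x_{t-1}\rangle$ from below by a function difference, whereas we bound it from above. Everything we use is proved here.

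## 2 PROBLEM SETUP

We write $g_{t,i}$ for coordinate $i$ of $g_t\in\mathbb R^d$ and set $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. Powers, maxima and inequalities of vectors are taken coordinatewise, with $0^0=1$.

The nonconvex problem is

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[f(x;\xi)]. \tag{1}$$

Starting from a fixed $x_1$, the method observes $g_t=\nabla f(x_t;\xi_t)$, where the $\xi_t$ are independent copies of $\xi$. As in GAME, the stochastic gradients are unbiased and satisfy $\|\nabla f(x;\xi)\|_\infty\le G_\infty$. Consequently

$$\|\nabla f(x)\|_\infty\le G_\infty,\qquad |f(x)-f(y)|\le G_\infty\|x-y\|_1. \tag{2}$$

In the convex problem, $g_t$ is instead a gradient or subgradient at $x_t$ of an arbitrary convex function $f_t$.

## 3 GENERALIZED ADAPTIVE MOMENT ESTIMATION (GAME)

Fix $p,q>0$, parameters $\beta_1,\beta_2\in[0,1)$ and $\beta_{1t}\in[0,\beta_1]$, and nonincreasing step sizes $\alpha_t>0$. From $m_0=\hat v_0=0$, Game iterates

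$$m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t, \tag{3}$$

$$\hat v_t=\max\big(\hat v_{t-1},\ \beta_2\hat v_{t-1}+(1-\beta_2)|g_t|^q\big), \tag{4}$$

$$x_{t+1}=x_t-s_t,\qquad s_t=H_tm_t, \tag{5}$$

where $H_t$ is diagonal with entries $h_{t,i}=\alpha_t\hat v_{t,i}^{-p}$. If $\hat v_{t,i}=0$, then coordinate $i$ has seen only zero gradients and is not moved.

The maximum in (4) makes each $h_{t,i}$ nonincreasing in $t$. It also gives the first inequality in

$$(1-\beta_2)|g_{t,i}|^q\le\hat v_{t,i}\le G_\infty^q,\qquad \|m_t\|_\infty\le G_\infty. \tag{6}$$

The other two hold because averages and maxima preserve bounds. The first one yields

$$h_{t,i}|g_{t,i}|\le\frac{\alpha_t|g_{t,i}|^{1-pq}}{(1-\beta_2)^p}\qquad\text{whenever }g_{t,i}\neq0. \tag{7}$$

We use nothing else about (4). Our results therefore also hold for AMSGrad and PAdam, with $q=2$.

## 4 CONVERGENCE ANALYSIS FOR GAME

We bound the regret in the convex case and then the expected squared gradient norm in the nonconvex case. The two theorems carry the same numbers as in GAME.

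### 4.1 ANALYSIS FOR CONVEX OPTIMIZATION

Let $x^*$ minimize $\sum_{t=1}^Tf_t$, and let $R_T=\sum_{t=1}^T[f_t(x_t)-f_t(x^*)]$. The second-order terms in the regret will be collected in

$$u_{t,i}=h_{t,i}\big[m_{t,i}^2+\beta_{1t}(1-\beta_{1t})(g_{t,i}-m_{t-1,i})^2\big],$$

with $u_{t,i}=0$ when $\hat v_{t,i}=0$.

**Lemma 1.** *If $pq<2$ and $\alpha_t=\alpha/\sqrt t$, then for every $i$,*

$$\sum_{t=1}^Tu_{t,i}\le\frac{\alpha\sqrt{1+\log T}}{(1-\beta_1)(1-\beta_2)^p}\Big(\sum_{t=1}^T|g_{t,i}|^{2(2-pq)}\Big)^{1/2}. \tag{8}$$

*Proof.* The argument is in Appendix A. □

**Theorem 1** (convex). *Take $pq<2$ and $\alpha_t=\alpha/\sqrt t$. If the $f_t$ are convex and $\|x_t-x^*\|_\infty\le D_\infty$ for $t\le T$, then*

$$\begin{aligned}R_T\le{}&\frac{D_\infty^2\sqrt T}{2\alpha}\sum_{i=1}^d\hat v_{T,i}^p+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}\hat v_{t,i}^p}{\alpha_t}\\&+\frac{\alpha\sqrt{1+\log T}}{2(1-\beta_1)(1-\beta_2)^p}\sum_{i=1}^d\Big(\sum_{t=1}^T|g_{t,i}|^{2(2-pq)}\Big)^{1/2}.\end{aligned} \tag{9}$$

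*Proof.* The argument is in Appendix A. □

The middle term of (9) equals its counterpart in GAME. The first and third are their counterparts multiplied by $(1-\beta_1)/2$ and $(1-\beta_1)^2/2$, so (9) implies the original bound.

**Remark 1.** *GAME refers to Reddi et al. (2018) for this derivation. Tran & Phong (2019) found a gap in the original version of that argument when $\beta_{1t}$ varies. The proof of (9) is valid for every schedule in $[0,\beta_1]$. For AMSGrad with constant $\beta_{1t}$, Alacaoglu et al. (2020) obtain a bound without the middle term.*

### 4.2 ANALYSIS FOR SMOOTH NONCONVEX OPTIMIZATION

As in the nonconvex analysis of GAME, we now take $\beta_{1t}=\beta_1$ and $\alpha_t=\alpha_1$. The output $x_{out}$ is then drawn uniformly from $x_2,\dots,x_T$.

**Assumption 1** (descent inequality). *The function $f$ is differentiable and bounded below, and for some $L\ge0$ and all $x,y\in\mathbb R^d$,*

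$$\langle\nabla f(x),x-y\rangle\le f(x)-f(y)+\frac L2\|x-y\|_2^2. \tag{10}$$

This is one half of the $L$-smoothness condition $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|x-y\|_2^2$ assumed in GAME, where the sign of the inner product is misprinted. It is strictly weaker. For example, $e^{-|x|^{3/2}}$ satisfies (10) with $L=9/4$, although its derivative is not Lipschitz.

The analysis has two steps: a bound for one iteration, and its sum over $t$. Define

$$\Phi_t=f(x_{t+1})-\beta_1f(x_t)+G_\infty^2\operatorname{tr}H_t. \tag{11}$$

**Lemma 2.** *Under Assumption 1, every run with $\hat v_1>0$ satisfies, for $t\ge2$,*

$$(1-\beta_1)\langle\nabla f(x_t),H_{t-1}g_t\rangle\le\Phi_{t-1}-\Phi_t+\frac L2\big(\|s_t\|_2^2+\beta_1\|s_{t-1}\|_2^2\big). \tag{12}$$

*Proof.* The argument is in Appendix B. □

**Theorem 2** (nonconvex). *Consider problem (1) under Assumption 1, with $\beta_1,\beta_2\in[0,1)$, $p,q>0$, $pq\le1$ and $T\ge2$. Put $\Delta f=f(x_1)-\inf f$, $S_T=\sum_{t=1}^T\sum_{i=1}^d|g_{t,i}|^{2-2pq}$, and*

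$$M_1=\frac{G_\infty^{pq}\Delta f}{\alpha_1},\qquad M_2=\frac{G_\infty^{2+pq}\,\mathbb E\|\hat v_1^{-p}\|_1}{d(1-\beta_1)}+\frac{G_\infty^2}{(1-\beta_2)^p},$$

$$M_3=\frac{2LG_\infty^{pq}\alpha_1}{(1-\beta_2)^{2p}},\qquad M_4=\frac{4LG_\infty^{1+r-pq}\alpha_1}{(1-\beta_2)^{2p}}\Big(\frac{\beta_1}{1-\beta_1}\Big)^2,$$

*where $r\in[2pq-1,1]$ is arbitrary. Then*

$$\mathbb E\|\nabla f(x_{out})\|_2^2\le\frac1{T-1}\Big(M_1+M_2d+\frac{1+\beta_1}{4(1-\beta_1)}M_3\,\mathbb ES_T\Big). \tag{13}$$

*In particular,*

$$\begin{aligned}\mathbb E\|\nabla f(x_{out})\|_2^2\le{}&\frac{M_1}{T-1}+\frac{M_2d}{T-1}+\frac{M_3T^{pq}}{T-1}\,\mathbb E\sum_{i=1}^d\|g_{1:T,i}\|_2^{2(1-pq)}\\&+\frac{M_4T^{(1+r)/2}}{T-1}\,\mathbb E\sum_{i=1}^d\|g_{1:T,i}\|_2^{1-r}.\end{aligned} \tag{14}$$

*Proof.* The argument is in Appendix C. □

Inequality (14) is the main theorem of GAME, which states it for $pq<1$ and asks about $pq=1$. The stronger form (13) has no parameter $r$, and its coefficients are linear rather than quadratic in $1/(1-\beta_1)$. Défossez et al. (2022) obtained such a linear dependence for Adam and AdaGrad.

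**Remark 2.** *GAME prints $M_2$ with the random variable $\|\hat v_1^{-p}\|_1$, although its proof produces the expectation used above. Both readings are covered. If all expectations in Appendix C are conditioned on a first sample $\xi_1$ with $\hat v_1>0$, then (13) and (14) hold with $M_2$ exactly as printed there.*

**Corollary 1.** *Suppose $M_2<\infty$, and treat $M_2,L,G_\infty,\Delta f,\beta_1,\beta_2,p,q$ as constants. For every $pq\le1$, the step size $\alpha_1=(dT)^{-1/2}$ gives*

$$\mathbb E\|\nabla f(x_{out})\|_2^2=O\big(\sqrt{d/T}+d/T\big).$$

*Proof.* Insert $S_T\le dTG_\infty^{2-2pq}$ into (13). □

## 5 CONCLUSIONS AND FUTURE WORKS

In the nonconvex analysis of Game, momentum is handled by one additional use of the descent inequality, directed at the previous iterate. This gives the original theorem under a weaker smoothness assumption and for all $pq\le1$. Two limitations of the original statement remain: $\beta_1$ is constant, and the unconditional bound is informative only if $\|\hat v_1^{-p}\|_1$ is integrable. It would be useful to remove them without lengthening the proof.

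## REFERENCES

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020. arXiv:2003.09729.

J. Chen and Q. Gu. Closing the generalization gap of adaptive gradient methods in training deep neural networks. arXiv:1806.06763, 2018.

X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. arXiv:1808.02941, 2018.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022. arXiv:2003.02395.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

GAME. *Generalized Adaptive Moment Estimation*. Manuscript.

E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

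Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018. Revised as arXiv:1904.09237.

Tran Thi Phuong and Le Trieu Phong. On the convergence proof of AMSGrad and a new version. *IEEE Access*, 2019. arXiv:1904.03590.

T. Yang, Q. Lin, and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

D. Zhou et al. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671, 2018. Revised in *TMLR*, 2024.

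## APPENDIX

## A PROOFS OF LEMMA 1 AND THEOREM 1

Fix a coordinate and drop its index. Iterations before its first nonzero gradient contribute nothing, so the sums below start at that iteration, where the previous values of $m$ and $u$ are zero.

For Lemma 1, we have

$$u_t\overset{(a)}=h_t\big[\beta_{1t}m_{t-1}^2+(1-\beta_{1t})g_t^2\big]\overset{(b)}\le\beta_1u_{t-1}+h_tg_t^2,$$

where $(a)$ expands the squares using (3), and $(b)$ uses $h_tm_{t-1}^2\le u_{t-1}$, which holds because $h_t$ is nonincreasing. Summing and applying (7) gives

$$(1-\beta_1)\sum_tu_t\le\sum_th_tg_t^2\le\frac{\alpha}{(1-\beta_2)^p}\sum_t\frac{|g_t|^{2-pq}}{\sqrt t}.$$

The Cauchy–Schwarz inequality and $\sum_{t\le T}1/t\le1+\log T$ now give (8). □

For Theorem 1, put $e_t=x_t-x^*$, so that $e_{t+1}=e_t-h_tm_t$. By (3),

$$\begin{aligned}g_te_t&=m_te_t+\beta_{1t}(g_t-m_{t-1})e_t\\&\overset{(a)}=\frac{e_t^2-e_{t+1}^2}{2h_t}+\frac{h_tm_t^2}2+\beta_{1t}(g_t-m_{t-1})e_t\\&\overset{(b)}\le\frac{e_t^2-e_{t+1}^2}{2h_t}+\frac{u_t}2+\frac{\beta_{1t}D_\infty^2}{2(1-\beta_1)h_t},\end{aligned}$$

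where $(a)$ expands $e_{t+1}^2$, and $(b)$ uses $ab\le\frac\lambda2a^2+\frac1{2\lambda}b^2$ with $\lambda=(1-\beta_{1t})h_t$. Since $1/h_t$ is nondecreasing and $e_t^2\le D_\infty^2$ for $t\le T$, the first terms sum to at most $D_\infty^2/(2h_T)$. Convexity gives $R_T\le\sum_{t,i}g_{t,i}e_{t,i}$, so summing over the coordinates and applying Lemma 1 proves (9). □

## B PROOF OF LEMMA 2

Multiplying $(1-\beta_1)g_t=m_t-\beta_1m_{t-1}$ by $H_{t-1}$ and using (5) gives

$$(1-\beta_1)H_{t-1}g_t=(x_t-x_{t+1})+\beta_1(x_t-x_{t-1})+(H_{t-1}-H_t)m_t. \tag{15}$$

Take the inner product with $\nabla f(x_t)$. The three terms satisfy

$$\begin{aligned}\langle\nabla f(x_t),x_t-x_{t+1}\rangle&\overset{(a)}\le f(x_t)-f(x_{t+1})+\tfrac L2\|s_t\|_2^2,\\ \langle\nabla f(x_t),x_t-x_{t-1}\rangle&\overset{(a)}\le f(x_t)-f(x_{t-1})+\tfrac L2\|s_{t-1}\|_2^2,\\ \langle\nabla f(x_t),(H_{t-1}-H_t)m_t\rangle&\overset{(b)}\le G_\infty^2(\operatorname{tr}H_{t-1}-\operatorname{tr}H_t),\end{aligned}$$

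where $(a)$ is (10), and $(b)$ uses (2), (6) and $h_{t-1,i}\ge h_{t,i}$. Adding these with weights $1,\beta_1,1$ gives (12). □

## C PROOF OF THEOREM 2

We may assume $M_2<\infty$, so that $\hat v_1>0$ almost surely. To sum (12), we need to bound the squared steps and the two end values of $\Phi$.

Firstly, convexity of the squared norm and monotonicity of $h_{t,i}$ give

$$\|s_t\|_2^2\le\beta_1\|s_{t-1}\|_2^2+(1-\beta_1)\|H_tg_t\|_2^2,\qquad s_0=0.$$

Summing over $t$, cancelling the factor $1-\beta_1$ and applying (7), we obtain

$$\sum_{t=1}^T\|s_t\|_2^2\le\sum_{t=1}^T\|H_tg_t\|_2^2\le\frac{\alpha_1^2S_T}{(1-\beta_2)^{2p}}. \tag{16}$$

Next, (2) gives $|f(x_{t+1})-f(x_t)|\le G_\infty\|s_t\|_1$. At $t=T$ we have $\|s_T\|_1\le G_\infty\operatorname{tr}H_T$ by (6). At $t=1$ we apply (7) to $s_1=(1-\beta_1)H_1g_1$ and use $pq\le1$. Hence

$$\Phi_T\ge(1-\beta_1)f(x_T),\qquad \Phi_1\le(1-\beta_1)\Big(f(x_1)+\frac{\alpha_1dG_\infty^{2-pq}}{(1-\beta_2)^p}\Big)+G_\infty^2\operatorname{tr}H_1. \tag{17}$$

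Now sum (12) over $t=2,\dots,T$, divide by $1-\beta_1$, and insert (16) and (17):

$$\sum_{t=2}^T\langle\nabla f(x_t),H_{t-1}g_t\rangle\le\Delta f+\frac{\alpha_1G_\infty^2\|\hat v_1^{-p}\|_1}{1-\beta_1}+\frac{\alpha_1dG_\infty^{2-pq}}{(1-\beta_2)^p}+\frac{(1+\beta_1)L\alpha_1^2S_T}{2(1-\beta_1)(1-\beta_2)^{2p}}. \tag{18}$$

Each term on the left is integrable, being at most $G_\infty^2\operatorname{tr}H_1$ in absolute value. Both $x_t$ and $H_{t-1}$ are determined by $\xi_1,\dots,\xi_{t-1}$, so unbiasedness and (6) give

$$\mathbb E\langle\nabla f(x_t),H_{t-1}g_t\rangle=\mathbb E\langle\nabla f(x_t),H_{t-1}\nabla f(x_t)\rangle\ge\alpha_1G_\infty^{-pq}\,\mathbb E\|\nabla f(x_t)\|_2^2 .$$

Taking expectations in (18) and multiplying by $G_\infty^{pq}/(\alpha_1(T-1))$ proves (13).

Finally, we deduce (14). For $r\in[2pq-1,1]$,

$$S_T\overset{(a)}\le G_\infty^{1+r-2pq}\sum_{i=1}^d\sum_{t=1}^T|g_{t,i}|^{1-r}\overset{(b)}\le G_\infty^{1+r-2pq}\,T^{(1+r)/2}\sum_{i=1}^d\|g_{1:T,i}\|_2^{1-r}, \tag{19}$$

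where $(a)$ uses $|g_{t,i}|\le G_\infty$, and $(b)$ uses concavity of $w\mapsto w^{(1-r)/2}$. With $\kappa=\beta_1/(1-\beta_1)$, we have

$$\frac{1+\beta_1}{4(1-\beta_1)}M_3S_T=\Big(\frac14+\frac\kappa2\Big)M_3S_T\le M_3S_T+2\kappa^2M_3S_T.$$

Apply (19) to the first term with $2pq-1$ in place of $r$, and to the second with the given $r$. Since $M_4=2\kappa^2M_3G_\infty^{1+r-2pq}$, substituting into (13) gives (14). □
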